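# A discontinuous phase transition in the inference of planar drift from two unlabeled particle images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two images of identical diffusing particles do not show which particle went where. We ask how much information about the flow is lost for this reason. The particles form a planar Poisson cloud of density $\rho$ and make independent Gaussian steps of variance $\kappa$ per coordinate. We compare the Fisher information with and without labels, at zero flow. For a uniform drift seen through a growing square window, the retained fraction converges to a discontinuous function $\eta$ of $\Lambda=\sqrt{\rho\kappa}$. There is a finite $\Lambda_c\ge\pi^{-1/2}$ such that $\eta=1$ for $\Lambda<\Lambda_c$, whereas $\Lambda^2(1-\eta)\ge1/\pi$ for $\Lambda\ge\Lambda_c$. This inequality is a one-sided counterpart of the Nelson–Kosterlitz jump in superfluid films. The same function governs stretching, shear and vorticity when the images contain false detections whose density is sent to zero after the large-window limit. If instead every particle of a square cloud is seen twice, stretching and shear asymptotically lose nothing at any $\Lambda$. The fraction retained for the vorticity is then $1$ below $\Lambda_c$ and tends to $0.1565\ldots$ as $\Lambda\to\infty$.

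---

Flows are commonly measured by seeding them with tracers and comparing successive images. When the tracers move as far as their mutual distance, the correspondence between the images becomes uncertain. Chertkov, Kroc, Krzakala, Vergassola and Zdeborová [1] showed numerically that the stretching, shear and vorticity of a planar flow can still be learned well, by summing over all assignments.

They also found a phase transition in a mean-field "random distance" model: below a critical diffusivity, almost all of the assignment is recovered. In finite dimension they saw this transition smeared out, since some close pairs are always confused. The purpose of the experiment, however, is to learn the flow. Does the information about the *flow* have a sharp transition? We prove that in the plane it does, and that the transition is discontinuous.

Rigorous work following [1] has mostly concerned recovery of the assignment, in mean-field [2, 3] and geometric [4] models. Fan, Wee and Yang [5] described the posterior in one dimension when displacements are comparable to the spacing, and asked whether phase transitions occur in higher dimensions. For diffusion on a planar lattice, Hauser et al. [6] gave field-theoretic and numerical evidence for a Kosterlitz–Thouless-like transition, beyond which worldlines cannot be inferred.

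The closest theorem we know is due to Garban and Sepúlveda [7]. A lattice Gaussian free field can be reconstructed from its fractional part at low temperature but not at high temperature. Their two thresholds are not shown to coincide, and the high-temperature proof extends the expansion of Fröhlich and Spencer [8] around a Gaussian measure. For models without disorder, the jump predicted by Nelson and Kosterlitz [9] has rigorous counterparts: Lammers' universal gap for height functions [10], and a recent preprint on the critical XY model [11]. The tracking posterior has random geometry and hard constraints, so these results do not apply to it. We obtain a single critical point and an explicit bound on the jump by arguments from estimation theory.

The paper is organized as follows. The Models section expresses the lost information as a posterior variance. The Results section states the theorems and describes the two mechanisms behind them. The Discussion lists what remains open, and the Appendices contain the proofs.

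## I. Models

**Tracking as a statistical experiment.** Let $Q=[-\frac12,\frac12]^2$ and $Q_L=LQ$. The initial positions $x_k$ form a Poisson process of density $\rho$ in the plane. The final positions are

$$y_k=x_k+\theta\,u(x_k/L)+\xi_k,\tag{1}$$

where the $\xi_k$ are independent $N(0,\kappa I)$ vectors. The field $u$ is smooth with bounded gradient, and $\|u\|^2=\int_Q|u|^2>0$. The amplitude $\theta$ is unknown, while $\rho$ and $\kappa$ are known. The stiffness parameter of [1] is $\Lambda=\sqrt{\rho\kappa}$.

A uniform drift is $u=\mathbf e_1$. Stretching, shear and vorticity are $u=(x_1,-x_2)$, $(x_2,x_1)$ and $(x_2,-x_1)$, with the scaling used in [1]. The transition kernel of [1] also deforms the noise covariance. At $\theta=0$ this changes the score by a term of bounded variance, which affects none of our limits.

We consider three ways of taking the images.

- **Window.** We see the unlabeled sets $\{x_k\}\cap Q_L$ and $\{y_k\}\cap Q_L$. Particles may enter and leave.
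- **Cluttered window.** Each image also contains an independent Poisson set of false detections, of density $\delta\rho$. This corresponds to the chemical potential for unmatched points proposed in [1].
- **Closed box.** Only particles starting in $Q_L$ exist, and all are seen in both images. This is the simulation of [1], with a Poisson number of particles.

**Lost information as a posterior variance.** Let $I_L(u)$ be the Fisher information on $\theta$ at $\theta=0$. With labels it would be asymptotic to $\rho L^2\|u\|^2/\kappa$, so we define the efficiency

$$\eta_L(u)=\frac{\kappa\,I_L(u)}{\rho L^2\|u\|^2}.$$

All expectations below are taken at $\theta=0$. Put

$$S_u=\sum_{x_k\in Q_L}u(x_k/L)\cdot\xi_k,\qquad \Upsilon_L(u)=L^{-2}\,\mathbb E\operatorname{Var}(S_u\mid\text{images}).$$

The score of the labeled particles that appear in some image is $S_u/\kappa$, up to a centered boundary term of variance $O(L)$. The score of the images is its conditional expectation. Since $\operatorname{Var}S_u=\Lambda^2L^2\|u\|^2$,

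$$\Lambda^2\|u\|^2\,\bigl(1-\eta_L(u)\bigr)=\Upsilon_L(u)+o(1).\tag{2}$$

Thus the loss is the fluctuation of the particle current among the assignments compatible with the images. In path integrals for bosons, the corresponding fluctuation measures the superfluid density [12].

**The rotational part of a flow.** By the Helmholtz decomposition on the square,

$$\mathcal P(u):=\inf_{f\in C_c^\infty(\mathbb R^2)}\|u-\nabla f\|^2=\sup_{0\ne\varphi\in C_c^\infty(\operatorname{int}Q)}\frac{\bigl(\int\varphi\operatorname{curl}u\bigr)^2}{\int|\nabla\varphi|^2}.\tag{3}$$

This vanishes for stretching and shear. For the vorticity, $\|u\|^2=1/6$ and $\mathcal P(u)=0.14057\ldots$ is the classical torsional rigidity of the unit square.

## II. Results

**Theorem 1.** *In the window, $\eta_L(\mathbf e_1)$ converges as $L\to\infty$ to a nonincreasing function $\eta(\Lambda)$. There is $\Lambda_c\in[\pi^{-1/2},\infty)$ such that*

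$$\eta(\Lambda)=1\quad\text{for }\Lambda<\Lambda_c,\qquad\qquad \eta(\Lambda)\le1-\frac1{\pi\Lambda^2}\quad\text{for }\Lambda\ge\Lambda_c .$$

*Moreover, $\eta(\Lambda)\to0$ as $\Lambda\to\infty$.*

In particular, labels add nothing to leading order when $\sqrt\kappa$ is below $0.56$ of the spacing $\rho^{-1/2}$. At $\Lambda_c$ the efficiency drops by at least $1/(\pi\Lambda_c^2)$.

**Theorem 2.** *In the cluttered window with $\delta>0$, $\eta_L(u)$ converges to a limit $\eta_\delta(\Lambda)$ that is the same for all $u$. For every $\Lambda$, $\eta_\delta(\Lambda)\to\eta(\Lambda)$ as $\delta\downarrow0$.*

In this order of limits, stretching, shear and vorticity all share the jump of Theorem 1.

**Theorem 3.** *In the closed box, for every $u$ and $\Lambda$,*

$$\liminf_{L\to\infty}\eta_L(u)\ge1-\bigl(1-\eta(\Lambda)\bigr)\frac{\mathcal P(u)}{\|u\|^2}.$$

*As $\Lambda\to\infty$, both $\liminf_L\eta_L(u)$ and $\limsup_L\eta_L(u)$ tend to $1-\mathcal P(u)/\|u\|^2$.*

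In the closed box, stretching and shear therefore have limiting efficiency $1$ at every density. The vorticity has limiting efficiency $1$ below $\Lambda_c$, and $1-6\mathcal P(u)=0.1565\ldots$ in the dense limit.

**Why a small loss is impossible.** The total angle that the particles sweep around a point $z$ depends on the assignment, but only through a multiple of $2\pi$. Its exponential can therefore be read from the images.

Suppose that the best local estimate of the current leaves an error of variance $\Upsilon>0$ per unit area. After this estimate is subtracted, the observable phase behaves, as a function of $z$, like an imaginary multiplicative chaos with correlations $|z-z'|^{-2\pi\Upsilon}$. These correlations are locally integrable exactly when $\Upsilon<1/\pi$. In that case, averaging over $z$ improves on the best estimate, which is a contradiction. Appendix B makes this rigorous. The idea of recovering a field from its imaginary chaos comes from Aru and Junnila [13] and from [7].

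**Why there is a loss at high density.** We change the assignment so as to add a macroscopic circulation, while keeping both images fixed and nearly preserving the law of the trajectories. For real-valued currents a small smooth shift would suffice. Particle currents are integers, and the shift is obstructed at a sparse set of defects. Appendix C removes these obstructions scale by scale. It uses a hierarchical decomposition of sparse errors as in Gács [14], and a splitting of densities in the spirit of Mineka's coupling [15].

## III. Discussion

The transition that [1] saw disappear from the assignment in finite dimension has a sharp planar counterpart in the information on the flow. The constant $1/\pi$ comes from the integrality of particle flux. The construction of $\Upsilon=\lim_L\Upsilon_L(\mathbf e_1)$, and the proof that $\Upsilon\notin(0,1/\pi)$, use only that the displacement law has the symmetries of the square and sub-Gaussian tails.

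We expect that $\Upsilon=1/\pi$ at $\Lambda_c$, but we prove only the inequality. We also expect that the vorticity in the closed box starts to lose information exactly at $\Lambda_c$. Theorem 3 shows only that it loses none below $\Lambda_c$ and some at large $\Lambda$.

Finally, the theorems concern the exact likelihood at zero flow. They do not say how much of the available information Belief Propagation extracts.

## Appendix A: Block estimators and the large-window limit

By rescaling lengths we take $\kappa=1$, so that $\rho=\Lambda^2$. We write $p$ for the standard Gaussian density in the plane.

**Proposition A.** *In the window with clutter $\delta\ge0$, $\Upsilon_L(\mathbf e_1)$ has a limit $\Upsilon_\delta$, and*

$$\limsup_{L\to\infty}\Upsilon_L(u)\le\Upsilon_\delta\|u\|^2.\tag{A1}$$

*In the closed box, (A1) holds with $\Upsilon:=\Upsilon_0$. The limit $\Upsilon_\delta$ is upper semicontinuous in $(\rho,\delta)$, and $\Upsilon/\rho$ is nondecreasing in $\rho$.*

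**Blocks.** Tile the plane by squares $B_\alpha$ of large side $\ell$, centered at $\ell\alpha$ for $\alpha\in\mathbb Z^2$. The *core* of a block is the concentric square of side $\ell'=\ell-2\sqrt\ell$.

Take the conditional expectation of the total displacement of the particles starting in the core, given the two images inside the core. Clip each coordinate to $[-\ell^2,\ell^2]$ and call the result $g_\alpha$. Put

$$W_\alpha=\sum_{x_k\in B_\alpha}\xi_k-g_\alpha .$$

By symmetry $\mathbb EW_\alpha=0$, and $g_\alpha=0$ when the core is empty in both images. Particles starting outside the core contribute variance $O(\ell^{3/2})$. The clipping error has mean square $O(1)$, by a fourth-moment bound. Hence the first coordinate satisfies

$$\ell^{-2}\,\mathbb E(W^1_\alpha)^2=\Upsilon_{\ell'}(\mathbf e_1)+o(1).$$

**Weak dependence.** A *bond* is a pair $e=\{\alpha,\beta\}$ of distinct sites. Let $\Pi_e$ be the set of particles that start in one of the two blocks and end in the core of the other. Let $\Pi_\alpha$ consist of the remaining particles starting in $B_\alpha$, together with the false detections in $B_\alpha$. All these sets are independent.

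A particle of $\Pi_e$ travels at least $\sqrt\ell\,|\alpha-\beta|_\infty$, so

$$\mathbb P(\Pi_e\ne\emptyset)\le\mathbb E\sum_{k\in\Pi_e}\mathrm e^{2|\xi_k|}\le C_\rho\,\mathrm e^{-c\ell|\alpha-\beta|^2}.\tag{A2}$$

Call a variable *local at* $\alpha$ if it is a function of $\Pi_\alpha$ and the $\Pi_e$ with $e\ni\alpha$. For example, $W_\alpha$ is local at $\alpha$.

Variables $U,V$ local at $\alpha\ne\beta$ are conditionally independent given $\Pi_{\{\alpha,\beta\}}$. Their conditional means are constant on the event that this set is empty. Hölder's inequality then gives, with new constants,

$$|\operatorname{Cov}(U,V)|\le C_\rho\,\mathrm e^{-c\ell|\alpha-\beta|^2}\,\|U\|_4\|V\|_4 .\tag{A3}$$

By the symmetries of the square, it follows that

$$\sum_\beta\operatorname{Cov}(W_0,W_\beta)=\sigma_\ell\,\ell^2I,\qquad\sigma_\ell=\Upsilon_{\ell'}(\mathbf e_1)+o(1).\tag{A4}$$

**Proof of Proposition A.** Estimate $S_u$ by $\sum u(\ell\alpha/L)\cdot g_\alpha$, summed over the blocks in $Q_L$ at distance at least $\sqrt L$ from its boundary. By (A3) and (A4),

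$$\limsup_L\Upsilon_L(u)\le\sigma_\ell\|u\|^2 .$$

This also holds in the closed box. Indeed, $g_\alpha$ is bounded, and particles from outside $Q_L$ would reach these blocks only with exponentially small probability.

Taking $u=\mathbf e_1$ in the window and letting $\ell\to\infty$ shows that $\limsup\Upsilon_L(\mathbf e_1)\le\liminf\Upsilon_L(\mathbf e_1)$. So the limit exists, $\Upsilon_\delta\le\sigma_\ell\to\Upsilon_\delta$, and (A1) follows.

Now freeze $\ell$ and the bounded function $g$, and vary $(\rho,\delta)$. The covariance sum in (A4) varies continuously and still bounds $\Upsilon_\delta\ell^2$ from above. This proves upper semicontinuity.

Monotonicity follows from a Poisson version of the Dembo–Kagan–Shepp inequality [16]. Keep each particle with probability $t$, and let $S'$ be the part of $S=S_{\mathbf e_1}$ that is kept. For a square-integrable function $G$ of the images, $G'=\mathbb E[G\mid\text{kept particles}]$ is a function of the thinned images, and $\operatorname{Cov}(G',S')=t\operatorname{Cov}(G,S)$.

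The $n$-th term in the chaos expansion of $\operatorname{Var}G'$ is $t^n$ times that of $\operatorname{Var}G$ [17, Ch. 18]. Hence $\operatorname{Var}G'\le t\operatorname{Var}G$. Taking $G=\mathbb E[S\mid\text{images}]$, we see that the thinned images explain at least as large a fraction of $\operatorname{Var}S'=t\operatorname{Var}S$ as the full images explain of $\operatorname{Var}S$. ∎

## Appendix B: The gap

**Proposition B.** *For every $\Lambda$, either $\Upsilon=0$ or $\Upsilon\ge1/\pi$.*

Here $\delta=0$. Fix a large $\ell$, write $\sigma=\sigma_\ell$, and take $\ell$ as the unit of length. This leaves $\Upsilon$ and $\sigma$ unchanged, and (A2) and (A3) remain true. Constants in $O_\ell(\cdot)$ may depend on $\ell$ and $\Lambda$, while $C$ is absolute.

Put $M_\alpha=1+\sum|\xi_k|$, where the sum runs over $\Pi_\alpha$ and all $\Pi_e$ with $e\ni\alpha$.

**Lemma 1.** *For large $\ell$ there is $\varepsilon_0>0$ with the following property. Let $\Phi=\sum\phi_\alpha$ be a finite sum of complex variables, with $\phi_\alpha$ local at $\alpha$, $|\phi_\alpha|\le\varepsilon_\alpha M_\alpha$ and $\varepsilon_\alpha\le\varepsilon_0/2$. Then*

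$$\mathbb E\,\mathrm e^{\Phi}=\exp\Bigl\{\mathbb E\Phi+\tfrac12\mathbb E(\Phi-\mathbb E\Phi)^2+O_\ell\Bigl(\sum\varepsilon_\alpha^3\Bigr)\Bigr\}.$$

*The same holds, with the same constants, after deleting all particles with $(x_k,y_k)$ in any fixed set.*

*Proof.* First assume only that $|\phi_\alpha|\le\varepsilon_0M_\alpha$, with $\varepsilon_0\le1$. Write $\mathrm e^{\phi_\alpha}=1+f_\alpha$, so that $|f_\alpha|\le\varepsilon_0\mathrm e^{M_\alpha}$. Write the law of each $\Pi_e$ as the point mass at $\emptyset$ plus a signed measure $\nu_e$.

Expanding both products gives $\mathbb E\,\mathrm e^\Phi=\sum_Sw(S)$, a sum over finite sets $S$ of sites and bonds. Declare each bond adjacent to its two sites. Then $w(S)$ factorizes over the connected components of $S$, and $|w(S)|\le\prod_{o\in S}\lambda_o$, where

$$\lambda_\alpha=\varepsilon_0\,\mathbb E\exp\Bigl(1+\sum_{\Pi_\alpha}|\xi_k|\Bigr),\qquad \lambda_e=2\Bigl[\exp\Bigl(\mathbb E\sum_{\Pi_e}\mathrm e^{2|\xi_k|}\Bigr)-1\Bigr].$$

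Deleting particles only decreases these numbers. By (A2), we can take $\ell$ large and then $\varepsilon_0$ small so that the sum of $\lambda$ over any site or bond and its neighbors is at most $\mathrm e^{-2}$. Induction on the depth of a spanning tree gives

$$\sum_{S\ni o,\ S\text{ connected}}|w(S)|\,\mathrm e^{|S|}\le\mathrm e^2\lambda_o .$$

Consequently, for every connected $S$, the sum of $|w(S')|\mathrm e^{|S'|}$ over the connected $S'$ that meet or neighbor $S$ is at most $|S|$.

Under this condition, the Kotecký–Preiss theorem [18] states that $\sum_Sw(S)\neq0$ and that its logarithm has a convergent cluster expansion. It also states that the clusters meeting or neighboring $S$ contribute at most $|S|$ in absolute value. In particular, dropping one $\phi_\alpha$ changes $\log\mathbb E\,\mathrm e^\Phi$ by at most $1$.

Now add the $\phi_\alpha$ in order of increasing $\varepsilon_\alpha$. When $\phi_\alpha$ is added, the increment of $\log\mathbb E\exp(t\sum\phi)$ is analytic and bounded by $1$ for $|t|<\varepsilon_0/\varepsilon_\alpha$. At $t=1$ it therefore differs from its second-order Taylor polynomial by at most $2(\varepsilon_\alpha/\varepsilon_0)^3$. Summing the increments proves the lemma. ∎

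**The vortex statistic.** Identify the plane with $\mathbb C$. Let $r$ be large, depending on $\ell$, and let $R\ge r^2$ be an integer. Let $z$ and $w$ lie in the discs of radius $R/2$ around $\mathrm iR$ and $-\mathrm iR$ respectively, and put $d(x)=\operatorname{dist}(x,\{z,w\})$.

Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and define

$$\Theta(x)=\chi(|x|/R)\,\operatorname{Arg}\frac{x-z}{x-w},\qquad\psi=\mathrm e^{\mathrm i\Theta}.$$

The function $\Theta$ jumps by $2\pi$ across the segment $[z,w]$. Both $\psi$ and the pointwise gradient $A=\nabla\Theta$ extend smoothly to the complement of $\{z,w\}$. The field $A$ vanishes for $|x|\ge3R$ and satisfies

$$|A|\le\frac1{|x-z|}+\frac1{|x-w|}+\frac CR,\qquad|\nabla A|\le\frac C{d^2},\qquad\int A_1=2\pi\operatorname{Im}(z-w)\ge2\pi R.\tag{B1}$$

The last identity follows by integrating along horizontal lines.

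Call the discs of radius $r$ around $z$ and $w$ the *holes*, and let $H$ be the event that they are empty in both images. Define

$$T=\mathbf 1_H\prod_k\psi(y_k)\prod_k\overline{\psi(x_k)}\;\exp\Bigl(-\mathrm i\sum_{d(\alpha)>r}A(\alpha)\cdot g_\alpha\Bigr),\qquad Z=\sum_{|\alpha|_\infty\le4R}W^1_\alpha .$$

The statistic $T$ is a function of the unlabeled images in $Q_{8R+1}$. The variable $Z$ is the error of the block estimator of $S_{\mathbf e_1}$ in that window.

**Lemma 2.** *Uniformly in $R,z,w$,*

$$\bigl|\mathbb E[T\mid H]\bigr|=\exp\Bigl\{-\frac\sigma2\int_{d>r}|A|^2+O_\ell(1/r)\Bigr\},\tag{B2}$$

$$\operatorname{Im}\frac{\mathbb E[ZT]}{\mathbb ET}=\sigma\int A_1+O_\ell(R/r).\tag{B3}$$

*For a second pair $(z',w')$, (B2) holds for $T\overline{T'}$, with $H\cap H'$, $A-A'$, and $d$ the distance to all four points.*

*Proof.* Conditioning on $H$ amounts to deleting the particles that have an end in a hole. For complex $|t|\le1$, we then have $T\mathrm e^{tZ/R}=\mathrm e^{\Phi}$, where $\Phi=\sum\phi_\alpha$ and

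$$\phi_\alpha=\mathrm i\sum_{x_k\in B_\alpha}\operatorname{Arg}\bigl(\psi(y_k)\overline{\psi(x_k)}\bigr)-\mathrm i\,\mathbf 1_{d(\alpha)>r}A(\alpha)\cdot g_\alpha+\frac tR\mathbf 1_{|\alpha|_\infty\le4R}W_\alpha^1 .$$

The angle $\vartheta=\operatorname{Arg}(\psi(x+\xi)\overline{\psi(x)})$ satisfies

$$|\vartheta|\le C|\xi|/d(x),\qquad|\vartheta-A(x)\cdot\xi|\le C|\xi|^2/d(x)^2.\tag{B4}$$

When $|\xi|/d(x)$ is small, this follows by integrating $A$ along the step. Otherwise it follows from $|\vartheta|\le\pi$.

Surviving particles have $d(x_k)\ge r$. Lemma 1 thus applies with $\varepsilon_\alpha=C_\ell/(r+d(\alpha))$, for which $\sum\varepsilon_\alpha^3=O_\ell(1/r)$. The terms outside the window are purely imaginary and summable in $L^2$, so we may pass to the infinite sum.

To compute the variance, compare $\phi_\alpha$ with $\phi^\circ_\alpha=v_\alpha\cdot W_\alpha$, evaluated before the deletion, where

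$$v_\alpha=\mathrm i\,\mathbf 1_{d(\alpha)>r}A(\alpha)+\frac tR\mathbf 1_{|\alpha|_\infty\le4R}\,\mathbf e_1 .$$

We claim that

$$\|\phi_\alpha-\phi_\alpha^\circ\|_4=O_\ell\bigl((r+d(\alpha))^{-2}+r^{-1}\mathrm e^{-|d(\alpha)-r|}\bigr).$$

There are three cases.

- If $d(\alpha)<r-1$, the block lies in a hole. Then $\phi_\alpha=0$ and $|v_\alpha|\le r^{-2}$.
- If $|d(\alpha)-r|\le1$, both variables have norm $O_\ell(1/r)$.
- If $d(\alpha)>r+1$, use (B4) and the bound on $\nabla A$. The deletion affects the block only through a step of length at least $d(\alpha)-r-1$, whose probability has a Gaussian tail.

Thus $\sum\varepsilon_\alpha\|\phi_\alpha-\phi^\circ_\alpha\|_4=O_\ell(1/r)$. Since $\varepsilon_\beta\le(1+|\alpha-\beta|)\varepsilon_\alpha$, (A3) shows that replacing $\phi$ by $\phi^\circ$ changes the variance by $O_\ell(1/r)$.

In $\sum v_\alpha\cdot\operatorname{Cov}(W_\alpha,W_\beta)v_\beta$ we may replace $v_\beta$ by $v_\alpha$ at the same cost, because $\sum_{|\alpha-\beta|=1}\varepsilon_\alpha|v_\alpha-v_\beta|=O_\ell(1/r)$. By (A4), the variance is therefore $\sigma\sum v_\alpha\cdot v_\alpha+O_\ell(1/r)$. Replacing sums by integrals gives

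$$\log\mathbb E[T\mathrm e^{tZ/R}\mid H]=\mathrm i\mu_0+t\mu_1+\frac\sigma2\Bigl(-\int_{d>r}|A|^2+\frac{2\mathrm it}R\int A_1+64t^2\Bigr)+O_\ell(1/r),$$

with real $\mu_0,\mu_1$. Here we used $\int_{d\le r}|A|\le Cr\le CR/r$.

Setting $t=0$ gives (B2). Differentiating at $t=0$, with Cauchy's estimate for the error, gives (B3). For $T\overline{T'}$, repeat the argument with $t=0$ and $\psi\overline{\psi'}$ in place of $\psi$. ∎

**Proof of Proposition B.** Suppose that $0<\Upsilon<1/\pi$, and fix $\bar\sigma\in(\Upsilon,1/\pi)$. For large $\ell$ we have $\Upsilon\le\sigma\le\bar\sigma$.

Let $F$ be the average of $T/\mathbb ET$ over $z,w$ uniform in their discs. It is a function of the images. For large $r$, (B1) and (B3) give

$$\mathbb E[Z\operatorname{Im}F]\ge\pi\Upsilon R.\tag{B5}$$

Take $r$ also so large that the errors in (B2) are at most $1$. Outside its own holes $|A|\le C/r$, so the holes of a second pair contribute at most $C$ to $\int_{d>r}|A|^2$. Lemma 2 therefore yields

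$$\frac{|\mathbb E[T\overline{T'}]|}{|\mathbb ET|\,|\mathbb ET'|}\le C\,\frac{\mathbb P(H\cap H')}{\mathbb P(H)\mathbb P(H')}\,\exp\Bigl(\sigma\int|A||A'|\Bigr).$$

By (B1),

$$\int|A||A'|\le2\pi\log\frac R{|z-z'|}+2\pi\log\frac R{|w-w'|}+C .$$

The ratio of probabilities is the exponential of the mean number of particles that violate both $H$ and $H'$. For fixed $\ell$ and $r$ it is bounded, and it tends to $1$ as the four points separate.

Rescale the points by $R$ and let $R\to\infty$. Since $2\pi\bar\sigma<2$, dominated convergence gives

$$\limsup_{R\to\infty}\mathbb E|F|^2\le K<\infty,$$

where $K$ depends only on $\bar\sigma$. In particular, $K$ does not depend on $\ell$ or $r$.

Add the best multiple of $\operatorname{Im}F$ to the block estimator. By (B5),

$$(8R+1)^2\,\Upsilon_{8R+1}(\mathbf e_1)\le\mathbb EZ^2-\frac{(\pi\Upsilon R)^2}{\mathbb E|F|^2}.$$

As $\mathbb EZ^2=(64\sigma+o(1))R^2$, we obtain $\Upsilon\le\sigma_\ell-\pi^2\Upsilon^2/(64K)$ for all large $\ell$. This contradicts $\sigma_\ell\to\Upsilon$. ∎

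## Appendix C: Loss of information at high density

**Proposition C.** *In the closed box, for every $u$,*

$$\liminf_{\Lambda\to\infty}\ \Lambda^{-2}\liminf_{L\to\infty}\Upsilon_L(u)\ge\mathcal P(u).$$

**A lattice model.** Color the faces of a unit square lattice like a chessboard. Orient each edge $e$ with its black face on the left, and let $\nu_e$ be the unit normal pointing from black to white. For a function $h$ on the vertices, write $\nabla_eh=h(\text{head})-h(\text{tail})$.

Let $n_e$ be independent Poisson variables of mean $\lambda$, counting jumps across $e$ from the black face to the white one. Let $E_L$ be the set of edges in $Q_L$, modified arbitrarily within a bounded distance of the boundary. We observe the *face totals*, that is, the sums of $n_e$ over the edges of $E_L$ around each face. These are the numbers of departures and arrivals. Replacing $n$ by $n-\nabla h$ preserves them if $h$ is supported well inside $Q_L$.

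Identifying edges with their midpoints, put

$$S_L=L^{-1}\sum_{e\in E_L}n_e\,u(e/L)\cdot\nu_e .$$

**Lemma 3.** *For every $\gamma>0$ and all sufficiently large $\lambda$,*

$$\liminf_{L\to\infty}\mathbb E\operatorname{Var}(S_L\mid\text{face totals})\ge(1-\gamma)\lambda\,\mathcal P(u),$$

*for any fixed position and orientation of the lattice.*

*Proof.* We choose a length $\ell_0$ large, then $\epsilon$ small, then $\lambda$ large. Braces around a real number denote its fractional part.

*Step 1: continuous variables and defects.* Take a Gaussian density with mean and variance $\lambda$. Multiply it by the square of a smooth cutoff at a large fixed number of standard deviations, and normalize. This gives a density $q$ with location Fisher information $I(q)\le(1+\epsilon)/\lambda$. For a wide enough cutoff and large $\lambda$, the local limit theorem shows that $Z\sim q$ satisfies

$$(1-\epsilon)\,\mathbb P(\lfloor Z+s\rfloor=j)\le\mathrm e^{-\lambda}\lambda^j/j!\qquad\text{for all }|s|\le1,\ j\ge0,$$

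and that $\lfloor Z+s\rfloor\ge0$.

Give the vertices independent uniform phases $\omega_x\in[0,1)$ and the edges independent variables $Z_e\sim q$. Declare each edge a *defect* independently with probability $\epsilon$. On the other edges put

$$n_e=\lfloor Z_e+\nabla_e\omega\rfloor .$$

On a defect, draw $n_e$ from the normalized remainder of the Poisson law, which depends only on $\nabla_e\omega$. The $n_e$ then have the required joint law.

*Step 2: removing defects scale by scale.* Put $\ell_{k+1}=\ell_k^{3/2}$ and $r_k=\ell_k^{5/4}$. Let $\mathcal A_0$ be the set of endpoints of defects.

A *$k$-cluster* is a nonempty subset of $\mathcal A_k$ of diameter at most $10\ell_k$, at distance more than $\ell_{k+1}$ from the rest of $\mathcal A_k$. Distinct $k$-clusters are disjoint. The *center* $c$ of a cluster is its lexicographically first point.

For each level $k$, vertex $c$ and integer $j$ with $20\ell_k\le2^j\le r_k/4$, toss an independent coin that fails with probability $2^{-25}$. Obtain $\mathcal A_{k+1}$ from $\mathcal A_k$ by removing every $k$-cluster with a successful level-$k$ coin at its center. There are at least $\frac15\log_2\ell_k$ such coins, so all of them fail with probability at most $\ell_k^{-5}$.

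Let $p_k$ be the supremum, over squares of side $\ell_k$, of the probability that $\mathcal A_k$ meets the square. By induction, membership of a vertex in $\mathcal A_k$ depends only on defects and coins within distance $2\ell_k$.

If $x\in\mathcal A_{k+1}$, then either $x$ lies in a $k$-cluster whose coins all failed, or $\mathcal A_k$ contains two points more than $10\ell_k$ apart within distance $2\ell_{k+1}$ of $x$. Therefore

$$p_{k+1}\le C\ell_k^{-4}p_k+C\ell_k^2p_k^2 .$$

For large $\ell_0$ and small $\epsilon$, induction gives

$$p_k\le\ell_k^{-6}.\tag{C1}$$

*Step 3: bumps with disjoint gradients.* Define a map $G_k$ of the plane as follows. In the disc of radius $\ell_{k+1}/2$ around each $k$-cluster center, it sends the radius $\varrho$ to $(\varrho-r_k)_+/(1-2r_k/\ell_{k+1})$. Elsewhere it is the identity. Thus $G_k$ collapses the disc of radius $r_k$ to the center.

Put $\Gamma_0=\mathrm{id}$ and $\Gamma_{k+1}=G_k\circ\Gamma_k$. Since $\prod_k(1-2\ell_k^{-1/4})^{-1}\le2$, each $\Gamma_k$ is $2$-Lipschitz. It moves points by at most $\ell_k$.

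Let $\beta$ equal $1$ on $[0,5/4]$ and $0$ on $[7/4,\infty)$, and be linear in between. To the coin $j$ of a $k$-cluster with center $c$, attach the bump

$$b(x)=\beta\bigl(2^{-j}|\Gamma_k(x)-c|\bigr),\qquad E(b)=\{e:\nabla_eb\ne0\}.$$

The bumps have three properties.

1. We have $b=1$ on the cluster, $b=0$ on the rest of $\mathcal A_k$, and $\sum_e(\nabla_eb)^2\le C$.
2. The sets $E(b)$ are pairwise disjoint. Indeed, both ends of an edge of $E(b)$ satisfy $2^j<|\Gamma_k(x)-c|<2^{j+1}$, which separates bumps of the same level. The two ends also have the same image under $\Gamma_{k+1}$, so every later bump is constant on that edge.
3. No $E(b)$ contains a defect. The two ends of a defect always belong to the same clusters. While they are in $\mathcal A_k$, property 1 applies. After their removal they have the same image under $\Gamma_k$.

*Step 4: clocks.* Let $\mathbf q$ be the product density of the $Z_e$ for $e\in E(b)$, and put $\underline q(z)=\min_{0\le\tau\le1}\mathbf q(z+\tau\nabla b)$. For large $\lambda$,

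$$\int_0^1\underline q(z-\tau\nabla b)\,d\tau\le\mathbf q(z),\qquad\int\underline q\ge1-\sqrt{I(q)}\,\|\nabla b\|_2\ge1-2^{-25}.$$

We can therefore sample these $Z_e$ using the coin of $b$. On success put

$$Z=Z^\circ+\tau\nabla b\quad\text{on }E(b),$$

where $Z^\circ$ has density proportional to $\underline q$, and the *clock* $\tau$ is independent and uniform on $[0,1)$. On failure use the remainder of $\mathbf q$.

Choose $K$ with $\ell_K\le L^{3/4}<\ell_{K+1}$. Sample in this way for the levels $k<K$, in increasing order. Sample the remaining *free* variables $Z_e$ from $q$.

Each $E(b)$ is determined by the defects and the coins of lower levels, and is disjoint from the sets already sampled. Hence the $Z_e$ are still independent with law $q$, and independent of the defects. Given the defects and coins, the clocks and phases are independent uniforms, independent of everything else.

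*Step 5: the rematching.* Fix $\varphi$ as in (3) and a real $t$. If $\mathcal A_K$ misses $Q_L$, put

$$\phi_K(x)=t\,\varphi(\Gamma_K(x)/L).$$

Otherwise put $\phi_K=0$. By (C1) and $\ell_K>L^{1/2}$, the second case has probability $O(L^{-2})$.

We define $\phi_k$ for $k=K-1,\dots,0$, so that each $\phi_k$ is a function of $\Gamma_k$. For each removed $k$-cluster, take its first successful bump $b$, with clock $\tau$. The function $\phi_{k+1}$ has a constant value $a$ on the support of $b$. Put

$$\tau'=\{\tau+a\},\qquad\phi_k=\phi_{k+1}+\sum_{\text{removed }k\text{-clusters}}(\tau-\tau')\,b .$$

On the cluster, $\phi_k=\lfloor\tau+a\rfloor$ is an integer. By property 1, the lower levels do not change this value.

Consequently $\phi=\phi_0$ is integer-valued on $\mathcal A_0$ and takes equal values at the two ends of each defect. Since $a=0$ gives $\tau'=\tau$, its support lies in that of $\phi_K$. Define

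$$\omega'=\{\omega+\phi\},\qquad h=\lfloor\omega+\phi\rfloor,\qquad Z'=Z-\nabla\phi,\qquad n'=n-\nabla h .$$

For large $L$, $n'$ has the same face totals as $n$. Off the defects, $n'_e=\lfloor Z_e'+\nabla_e\omega'\rfloor$. On a defect, neither the phases nor $n_e$ have changed.

By property 2, $Z'=Z^\circ+\tau'\nabla b$ on the chosen sets $E(b)$, and $Z'=Z$ on the other sets $E(b)$. The free variables are shifted by $-\nabla\phi_K$.

Condition on the defects and coins. Each clock is rotated by an amount determined by clocks of higher levels, and each phase by an amount determined by the clocks. Their joint uniform law is therefore preserved. The law of $n'$ differs from that of $n$ only through the shift of the free variables.

For the squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, this gives

$$\mathsf H^2(n,n')\le\tfrac14I(q)\,\mathbb E\|\nabla\phi_K\|_2^2 .$$

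The map $\Gamma_K$ is $2$-Lipschitz and moves points by $o(L)$. By (C1), it fixes both ends of a given edge except with probability $C\sum_k\ell_k^{-5}$. Our choice of constants therefore ensures

$$\limsup_L\mathsf H^2(n,n')\le\frac{t^2\mathcal I}4,\qquad\mathcal I=\frac{\int|\nabla\varphi|^2}{(1-\gamma)\lambda}.\tag{C2}$$

*Step 6: the variance bound.* Summation by parts gives

$$S_L(n)-S_L(n')=L^{-2}\sum_xh(x)\,\zeta_x,$$

with deterministic weights $\zeta_x=\operatorname{curl}u(x/L)+O(1/L)$. Moreover,

$$h-\phi_K=\sum(\tau-\tau')\,b+(\omega-\omega').$$

Given the defects and coins, the variables $\tau-\tau'$ and $\omega_x-\omega_x'$, read from the top level down, are martingale differences bounded by $1$. The chosen bumps of level $k$ have disjoint supports of size $O(r_k^2)$. The contribution of $h-\phi_K$ thus has mean square $O(L^{-2}\sum_{k<K}r_k^2)=o(1)$. It follows that

$$S_L(n)-S_L(n')\to tD\quad\text{in probability},\qquad D=\int\varphi\operatorname{curl}u .$$

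Let $X_L=S_L-\mathbb E[S_L\mid\text{face totals}]$, whose second moments are bounded. Pass to a subsequence that attains $\liminf\mathbb EX_L^2$ and along which $X_L$ converges in law to some $X$. Since the face totals are preserved, $X_L(n')$ converges in law to $X-tD$.

Hellinger distance decreases under maps and is weakly lower semicontinuous. So (C2) gives $\mathsf H^2(X,X-tD)\le t^2\mathcal I/4$ for every $t$. By the Cauchy–Schwarz inequality,

$$t^2D^2\le\frac{t^2\mathcal I}4\bigl(2\,\mathbb EX^2+2\,\mathbb E(X-tD)^2\bigr).$$

Letting $t\to0$ and using Fatou's lemma, we get $\liminf\mathbb EX_L^2\ge D^2/\mathcal I$. Taking the supremum over $\varphi$ completes the proof. ∎

**Proof of Proposition C.** Take $\kappa=1$ and divide the plane into cells of side $\varepsilon$. For $v\in\varepsilon\mathbb Z^2$ with $0<|v|\le1/\varepsilon$, let $p_v$ be the infimum of $p(y-x)$ over $x$ in a cell and $y$ in its translate by $v$.

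A particle that goes from a cell inside $Q_L$ to its translate by $v$ is *marked* with probability $p_v/p(\xi_k)$. The numbers of marked particles for the different pairs of cells are independent Poisson variables with means $\lambda_v=\rho p_v\varepsilon^4$. Their endpoints are independent and uniform in their cells.

Let $\tilde S$ be the sum of $u(m/L)\cdot v$ over the marked particles, where $m$ is the midpoint of the two cell centers. The variance formula for Poisson sums gives

$$\limsup_LL^{-2}\operatorname{Var}(S_u-\tilde S)\le\rho\,o_\varepsilon(1),$$

where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$, uniformly in $\rho$.

Let $v^\perp$ be $v$ rotated by a right angle. Consider the jumps $\pm v,\pm v^\perp$ from the cells in one coset of the lattice generated by $v\pm v^\perp$. They form a copy of the lattice model with spacing $|v|$. There are $2|v|^2/\varepsilon^2$ cosets, and all the copies are independent.

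Reveal the unmarked particles, and the unlabeled images of each copy separately. This can only reduce the mean conditional variance. Positions within cells carry no information on the counts beyond the face totals. For large $\rho$, Lemma 3 applies to each of the finitely many copies, with $L/|v|$ in place of $L$. Since each copy uses four values of $v$,

$$\liminf_LL^{-2}\,\mathbb E\operatorname{Var}(\tilde S\mid\text{images})\ge(1-\gamma)\,\mathcal P(u)\,\frac\rho2\sum_v|v|^2p_v\varepsilon^2 .$$

The sum tends to $\mathbb E|\xi|^2=2$ as $\varepsilon\to0$. Divide by $\rho$, let $\rho\to\infty$, and then let $\gamma,\varepsilon\to0$. ∎

## Appendix D: Proofs of the theorems

**The window (Theorem 1).** By (2) and Proposition A, the limit $\eta=1-\Upsilon/\Lambda^2$ exists and is nonincreasing.

Take a nonzero divergence-free $u$ supported in the interior of $Q$, so that $\mathcal P(u)=\|u\|^2$. Proposition C and (A1) give $\liminf_{\Lambda\to\infty}\Upsilon/\Lambda^2\ge1$. Since always $\Upsilon\le\Lambda^2$, we get $\eta\to0$. In particular, $\Lambda_c=\inf\{\Lambda:\Upsilon>0\}$ is finite.

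For $\Lambda>\Lambda_c$, monotonicity and Proposition B give $\Lambda^2\ge\Upsilon\ge1/\pi$. Hence $\Lambda_c\ge\pi^{-1/2}$. Upper semicontinuity extends $\Upsilon\ge1/\pi$ to $\Lambda=\Lambda_c$. ∎

**The cluttered window (Theorem 2).** Identifying the false detections can only help, so $\Upsilon_\delta\ge\Upsilon$. By upper semicontinuity, $\Upsilon_\delta\to\Upsilon$ as $\delta\downarrow0$. It remains to show that $\Upsilon_L(u)\to\Upsilon_\delta\|u\|^2$ for fixed $\delta>0$.

Restrict $S_u$ to the particles with both ends in the window. This changes $\Upsilon_L(u)$ by $o(1)$. Given the images, these particles form a partial matching with probability proportional to $\prod w_{xy}$, where $w_{xy}\le p(y-x)/(\delta^2\rho)$.

Draw two conditionally independent matchings. Their symmetric difference splits into alternating paths and cycles $\mathcal C$. Exchanging the two matchings on one component preserves their joint law, so cross terms vanish and

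$$\Upsilon_L(u)=\frac1{2L^2}\,\mathbb E\sum_{\mathcal C}\Bigl(\sum_{(x,y)\in\mathcal C}\pm\,u(x/L)\cdot(y-x)\Bigr)^2+o(1).$$

The sign records which matching contains the pair.

Each sample has the same joint law with the images as the true matching. Outside an event of probability $O(L^{-100})$, there are at most $L^3$ points, all matched pairs are within distance $\log L$, and the weights $w_{xy}$ at each point sum to at most $\log^2L$.

For images satisfying the weight bound, follow a component by revealing partners alternately in the two matchings. Deleting a vertex cannot increase the partition function of partial matchings. Hence each step ends the exploration with conditional probability at least $1/(1+\log^2L)$. With probability $1-O(L^{-100})$, all components therefore have at most $\log^4L$ edges.

We may then evaluate $u$ at a single point $x_{\mathcal C}$ of each component. This changes each inner sum by $O(L^{-1}\log^{10}L)$. With $\Delta_{\mathcal C}=\sum_{\mathcal C}\pm(y-x)$, we obtain

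$$\Upsilon_L(u)=\int_Qu\cdot d\mathsf M_L\,u+o(1),\qquad\mathsf M_L(B)=\frac1{2L^2}\,\mathbb E\sum_{x_{\mathcal C}/L\in B}\Delta_{\mathcal C}\Delta_{\mathcal C}^{\mathsf T}.$$

Taking $u=\mathbf e_1$ and $u=\mathbf e_2$ shows that $\operatorname{tr}\mathsf M_L(Q)\to2\Upsilon_\delta$. Let $\mathsf M$ be any weak subsequential limit. By (A1), the matrix-valued measure $\Upsilon_\delta I\,dx-\mathsf M$ is positive semidefinite. Its total trace is zero, so it vanishes. ∎

**The closed box (Theorem 3).** For $f\in C_c^\infty(\mathbb R^2)$, the quantity

$$L\sum_kf(y_k/L)-L\sum_kf(x_k/L)$$

is a function of the images. By Taylor's formula, it differs from $S_{\nabla f}$ by a variable of bounded variance. Therefore $\Upsilon_L(u)=\Upsilon_L(u-\nabla f)+o(1)$.

Applying (A1) and optimizing over $f$ gives $\limsup_L\Upsilon_L(u)\le\Upsilon\,\mathcal P(u)$. By (2), this is the first assertion. Together with $\Upsilon\le\Lambda^2$ and Proposition C, it also gives the second. ∎
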